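# An Integral Test for the Existence of an Efficient Estimator in the Bivariate Censoring Model

Claude

*Autonomous unpublished manuscript*

## Abstract

The efficiency theorem for the repaired NPMLE of van der Laan (1996) concerns bivariate right censored data truncated to a rectangle. We ask whether the information lost by truncation is recovered as the rectangle grows, assuming that the lifetime and censoring distributions have continuous marginals and everywhere positive survival functions. Let $\chi(u)$ be the probability that one censoring time exceeds its upper $u$-quantile, given that the other does. The information is recovered for all lifetime distributions and time points if and only if $\int_0^1\sqrt{\chi(u)}\,du/u=\infty$. In that case one estimator is efficient at every lifetime distribution.

Suppose instead that the integral converges, as it does when the two censoring times are independent, and that the censoring distribution has full support. Then no estimator of the survival function at a given point $t\ne0$ is efficient at all lifetime distributions with a smooth positive density, even if the censoring distribution is known. Regular $\sqrt n$-consistent estimators exist in both cases.

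## 1 Introduction.

Inequalities and minima of vectors in $[0,\infty)^2$ are read componentwise, and $\mu\phi$ stands for $\int\phi\,d\mu$.

The lifetime vector $T$ has distribution $F$ and survival function $S(x)=\Pr(T>x)$. The censoring vector $C$ is independent of $T$, with distribution $G$ and survival function $H$. We observe $n$ independent copies of
$$Y=(\tilde T,D)=\Phi(T,C),\qquad \tilde T_i=T_i\wedge C_i,\quad D_i=I(T_i\le C_i),\quad i=1,2.$$
The law of $Y$ is $P=P_F$, and $P_n$ is the empirical distribution. The parameter is $\theta=S(t)=F\kappa$, where $t\neq0$ is fixed and $\kappa(x)=I(x>t)$.

Both $F$ and $G$ are taken from the class $\mathcal F$ of distributions on $[0,\infty)^2$ with continuous marginals and an everywhere positive survival function. The subclass $\mathcal F_s$ consists of those with a strictly positive $C^\infty$ density. It carries the topology of locally uniform convergence of the density and all its derivatives. We say that $G$ has *full support* if it charges every nonempty open subset of the quadrant.

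Van der Laan (1996) repaired the NPMLE in this model by reducing the data. The half-lines produced by singly censored observations are widened to strips, and all observations are truncated to a rectangle $[0,\tau]$. Under regularity conditions, with $G$ known or $C$ observed, he showed that slowly shrinking strips give efficiency for the truncated data. Section 2.1 of the preprint of that paper adds, without proof, that efficiency for the full data follows by letting $\tau$ grow slowly.

That step presupposes that the information bound $V_\tau$ for the truncated data tends to the bound $V$ for the full data. In one dimension there is nothing to check, since the Kaplan–Meier estimator at $t$ does not use follow-up beyond $t$. In two dimensions later follow-up is informative. The truncated data do increase to the full data, but we shall see that $V^*=\lim V_\tau$ can exceed $V$.

Whether this can happen is decided by the joint upper tail of the censoring times. For $0<u<1$ let $q_i(u)$ be the smallest number with $\Pr(C_i>q_i(u))=u$. Write $q(u)=(q_1(u),q_2(u))$ and
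$$\chi(u)=\frac{H(q(u))}{u},\qquad W(u)=\int_0^u\frac{\sqrt{\chi(y)}}{y}\,dy. \tag{1}$$
There are two cases.

*Divergent: $W(1)=\infty$.* This holds if $C_1=C_2$, and more generally if $\chi$ is bounded away from zero near the origin. We prove that $V^*=V$ for every $F\in\mathcal F$, and we construct an estimator which attains this bound without knowledge of $G$ or $C$.

*Convergent: $W(1)<\infty$.* This holds if $C_1$ and $C_2$ are independent, or have a nondegenerate Gaussian copula. We prove that $V^*/V$ is unbounded as $F$ and $t$ vary. If $G$ has full support, no estimator of $S(t)$ is efficient at every $F\in\mathcal F_s$. In particular, no choice of rectangles and strips makes the repaired NPMLE efficient throughout this class.

Section 2 defines the bounds and section 3 outlines the argument. The proof is in section 4, with the longer verifications deferred to section 6. The theorem and an explicit example are in section 5. Earlier work is discussed in section 7.

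## 2 The truncated data and their information bounds.

For $\tau>t$ the truncated observation is $Y^\tau=\Phi(T\wedge\tau,C\wedge\tau)$. It is a function of $Y$: a component that reaches $\tau_i$ is recorded as uncensored at $\tau_i$.

Let $\Pi_cg=E(g(T)\mid T\wedge c)$, an orthogonal projection in $L^2(F)$. The score operators for the full and the truncated data are $Ag=E(g(T)\mid Y)$ and $A_\tau g=E(g(T)\mid Y^\tau)$. By independence, $E(g(T)\mid Y,C)=(\Pi_Cg)(T)$. This is the mean of $g$ over the point, half-line or quadrant indicated by $Y$, so it is a function of $Y$ and equals $Ag$. The same applies to $Y^\tau$. Hence
$$\|Ag\|^2=\int\|\Pi_cg\|^2\,dG(c),\qquad \|A_\tau g\|^2=\int\|\Pi_{c\wedge\tau}g\|^2\,dG(c), \tag{2}$$
and $E(Ag\mid C)=E(A_\tau g\mid C)=Fg$.

Define
$$\mathcal U=\mathcal U(F)=\{\psi\in L^2(P):E(\psi\mid T)=\kappa(T)\},\qquad \mathcal Z=\{z\in L^2(P):E(z\mid T)=0\}.$$
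Let $\mathcal U_\tau$ consist of the members of $\mathcal U$ that are functions of $Y^\tau$, and let $\mathcal U^*$ be the closure of $\bigcup_\tau\mathcal U_\tau$. The sets $\mathcal U$, $\mathcal U_\tau$, $\mathcal U^*$ are closed and affine, and they contain $\psi_t=I(\tilde T>t)/H(t)$. Write their elements of smallest norm as $\theta+\tilde I$, $\theta+\tilde I_\tau$, $\theta+\tilde I^*$, with variances $V$, $V_\tau$, $V^*$. Then $V\le V^*<\infty$, and $V_\tau\downarrow V^*$ as both components of $\tau$ increase to infinity.

Since $\mathcal Z$ is the orthogonal complement of the range of $A$, the function $\tilde I$ lies in the closure of $AL^2_0(F)$. It is therefore the efficient influence function. Because $E(\tilde I\mid C)=0$, this is so whether or not $G$ is known. Restricting the model to $\mathcal F_s$ does not change it, since smooth compactly supported scores are dense. Likewise $\tilde I_\tau$ is the efficient influence function for the truncated data, and $E(\tilde I_\tau\mid C)=0$. With $0/0=0$,
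$$V=\sup_{g\in L_0^2(F)}\frac{\langle\kappa,g\rangle^2}{\|Ag\|^2},\qquad V_\tau=\sup_{g\in L_0^2(F)}\frac{\langle\kappa,g\rangle^2}{\|A_\tau g\|^2}. \tag{3}$$

An estimator $\theta_n$ is *efficient at $F$* if $\theta_n-\theta=P_n\tilde I+o_P(n^{-1/2})$. This is equivalent to being regular with limit law $N(0,V)$ (van der Vaart, 1998, lemma 25.23).

Pythagoras' theorem gives
$$\|\psi-\theta-\tilde I^*\|^2=\operatorname{Var}\psi-V^*\qquad(\psi\in\mathcal U^*). \tag{4}$$
In particular $\tilde I_\tau\to\tilde I^*$, and $E(\tilde I^*\mid C)=0$. Thus $\tilde I^*$ is the influence function obtained from estimators that are efficient for each fixed rectangle when the rectangle grows slowly enough.

### 2.1 Mass at infinity.

Let $P_\infty$ be the law of $(C,(0,0))$, the observation produced by a pair that never fails. Then
$$\frac{dP_\infty}{dP}=1+s,\qquad s=\frac{I(D=(0,0))}{S(\tilde T)}-1,$$
and $s\in L^2_0(P)$ if and only if $\Gamma(F)\equiv\int dG/S$ is finite.

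The law of $Y^\tau$ under $P_\infty$ is its conditional law under $P$ given $T>\tau$. So $P_\infty\psi=1$ for $\psi\in\mathcal U_\tau$. If $\Gamma(F)<\infty$, it follows by continuity that
$$P_\infty\psi=1\qquad(\psi\in\mathcal U^*). \tag{5}$$
We call $F$ *exceptional* if $\Gamma(F)<\infty$ and
$$\beta\equiv P_\infty(\theta+\tilde I)-1\neq0 .$$
By (5), an exceptional $F$ has $\theta+\tilde I\notin\mathcal U^*$, and hence $V<V^*$.

## 3 Outline of the proof.

**Extension of a truncated score.** By (3), to bound $V_\tau/V$ we must modify a score $g$ outside $[0,t]$ so that the full data carry little more information about it than the truncated data did. We cut $g$ off at many levels and average. The cost of the average is controlled by $1/W$.

**Exceptional distributions.** When $W(1)<\infty$ we construct a discrete lifetime distribution for which either uncensored component reveals the whole of $T$. Its information bounds reduce to a quadratic problem in one function. We then pass to smooth densities, and use analyticity along mixtures to show that exceptional distributions are dense.

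**Bias at an exceptional distribution.** If mass $b/\sqrt n$ is moved very far out, an estimator that is efficient at $F$ acquires a bias $b\beta/\sqrt n$. Baire's theorem shows that $\sqrt n$-consistency at every $F$ forces uniform $\sqrt n$-consistency on open sets. The two facts are incompatible when $\beta\ne0$.

**Attainment of $V^*$.** We choose a rectangle and an approximate influence function from a countable list. A penalty makes the chosen function nearly insensitive to errors in preliminary estimates of $F$ and $G$.

## 4 Proof of the integral test.

Fix $u\in(0,1/4]$ with $t\le q(u)$, and put
$$u_j=4^{-j}u,\qquad q^j=q(u_j),\qquad H_j=H(q^j),\qquad d_j=H_j-H_{j+1},$$
$$\sigma=\sum_{j\ge0}\sqrt{H_j/u_j},\qquad \Sigma_r=\sum_{j=0}^r\sqrt{d_j/u_j}.$$
For $y\in[u_{j+1},u_j]$ we have $H_{j+1}\le H(q(y))\le H_j$, and the integral of $y^{-3/2}$ over this interval is $2/\sqrt{u_j}=1/\sqrt{u_{j+1}}$. Also $\sqrt{H_j}\le\sum_{i\ge j}\sqrt{d_i}$. Therefore
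$$W(u)\le2\sigma\le4\Sigma_\infty,\qquad \sigma\le W(4u). \tag{6}$$

### 4.1 Extension of a truncated score.

**Lemma 4.1** *If $\Sigma_r>0$ and $\tau>q^r$, then $V_\tau\le(1+\sqrt6/\Sigma_r)^2\,V$ for every $F\in\mathcal F$.*

**Proof.** Let $g\in L^2_0(F)$ and $N_j=\|\Pi_{q^j}g\|$. The sets $\{c>q^j\}\setminus\{c>q^{j+1}\}$, $0\le j\le r$, are disjoint and have $G$-measure $d_j$. On the $j$th of them $c\wedge\tau\ge q^j$. So (2) gives
$$\sum_{j=0}^r d_jN_j^2\le\|A_\tau g\|^2. \tag{7}$$

Put $\alpha_j=\sqrt{d_j/u_j}/\Sigma_r$ and $\tilde g=\sum_{j=0}^r\alpha_j\Pi_{q^j}g$. The weights sum to one, and $\kappa(T)$ is almost surely a function of $T\wedge q^0$. Hence $\langle\kappa,\tilde g\rangle=\langle\kappa,g\rangle$.

If $c\le q^j$, then $\Pi_c\Pi_{q^j}g=\Pi_{c\wedge\tau}g$. For other $c$ we use $\|\Pi_c\Pi_{q^j}g\|\le N_j$. Thus
$$\|\Pi_c\tilde g\|\le\|\Pi_{c\wedge\tau}g\|+h(c),\qquad h(c)=\sum_{j=0}^r\alpha_jN_jI(c\not\le q^j).$$
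We have $\Pr(C\not\le q^j)\le2u_j$ and $u_{i\vee j}=2^{-|i-j|}\sqrt{u_iu_j}$. Using $\sum_{l\in\mathbb Z}2^{-|l|}=3$ and then (7),
$$Gh^2\le2\sum_{i,j}2^{-|i-j|}\big(\alpha_iN_i\sqrt{u_i}\big)\big(\alpha_jN_j\sqrt{u_j}\big)\le6\sum_j\alpha_j^2N_j^2u_j\le\frac{6}{\Sigma_r^2}\|A_\tau g\|^2 .$$
By (2) and Minkowski's inequality, $\|A\tilde g\|\le(1+\sqrt6/\Sigma_r)\|A_\tau g\|$. Now apply (3). $\square$

### 4.2 Exceptional distributions.

Let $\pi(x)=1-\Pr(C<x)$ be the probability that at least one component is uncensored when $T=x$. For any distribution $F$ and any function $w$ put
$$R(F)=\int\frac{dF}{\pi},\qquad J_w(x)=\int_{c<x}w(c)\,dG(c),\qquad Q_F(w)=\int w^2S\,dG+\int\frac{(\kappa-J_w)^2}{\pi}\,dF.$$

Suppose that $\psi\in\mathcal U(F)$, and let $w(c)=\psi(c,(0,0))$. Then $E(\psi I(D\ne(0,0))\mid T)=(\kappa-J_w)(T)$. The conditional Cauchy–Schwarz inequality gives
$$P_F\psi^2\ge Q_F(w). \tag{8}$$

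A *skeleton* is a discrete distribution $F^0=\sum_{k\ge1}p_k\delta_{x^k}$ on $(0,\infty)^2$, with all $p_k>0$, such that

- for $i=1,2$ the numbers $x_i^k$ are distinct, differ from $t_i$, and tend to infinity;
- $\Gamma(F^0)<\infty$ and $R(F^0)<\infty$.

For a skeleton, every $w\in\mathcal W\equiv L^2(S^0dG)$ satisfies $G|w|\le\Gamma(F^0)^{1/2}\|w\|_{\mathcal W}$. So $Q_{F^0}$ is a continuous, coercive and strictly convex quadratic function on $\mathcal W$. The minima
$$m=\min_w Q_{F^0}(w),\qquad m^*=\min\{Q_{F^0}(w):Gw=1\}$$
are therefore uniquely attained.

**Lemma 4.2** *If $W(1)<\infty$, there is a skeleton $F^1$, all of whose atoms exceed $q(u)$, with*
$$R(F^1)\int_{c\ge q(u)}\frac{dG}{S^1}\le20\,W(4u)^2 .$$

**Proof.** For $j\ge0$ choose a vector $y^j>q^{j+1}$ with $\Pr(C_i>y_i^j)\ge u_j/5$ for $i=1,2$. Choose also a number $M_j>\max_iq_i^{j+1}$ with $\Pr(\max_iC_i\ge M_j)\le H_{j+1}$. Put mass $\mu_j=\sqrt{H_ju_j}$ at each of the points $(y_1^j,M_j)$ and $(M_j,y_2^j)$. By making the choices successively we can avoid repeating a first or a second coordinate.

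The total mass is finite. The product in the lemma is unchanged by normalization, so we compute with the unnormalized measure. At the $j$th pair of atoms $\pi\ge u_j/5$, whence $R\le10\sigma$.

Let $j(c)$ be the first $j$ for which an atom of the $j$th pair exceeds $c$. Then $S^1(c)\ge\mu_{j(c)}$. If $j(c)=j\ge1$, then $\max_ic_i\ge M_{j-1}$ or $c\ge y^{j-1}>q^j$. So $G\{j(c)=j\}\le2H_j$, and
$$\int\frac{dG}{S^1}\le\frac1{\mu_0}+2\sigma,\qquad \int_{c\ge q^0}\frac{dG}{S^1}\le\frac{H_0}{\mu_0}+2\sum_{j\ge1}\frac{H_j}{\mu_j}\le2\sigma.$$
Finally $\sigma\le W(4u)<\infty$ by (6). $\square$

In the next lemma $E(\psi\mid T=x)$ means $\int\psi(\Phi(x,c))\,dG(c)$.

**Lemma 4.3** (Smoothing). *Let $F^0$ be a skeleton and $\epsilon>0$. There are an $F\in\mathcal F_s$ and a function $\psi$ such that:*

*(i) $\Gamma(F)<\infty$ and $|S(t)-S^0(t)|\le\epsilon$;*

*(ii) $E(\psi\mid T=x)=\kappa(x)$ for every $x$, the function $v(x)=E(\psi^2\mid T=x)$ is locally bounded, and $Fv\le m+\epsilon$;*

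*(iii) $P_F\psi'^2\ge m^*-\epsilon$ for every $\psi'\in\mathcal U(F)$ with $P_\infty\psi'=1$.*

**Proof.** See section 6.1.

By (5), this $F$ satisfies
$$V+S(t)^2\le m+\epsilon,\qquad V^*+S(t)^2\ge m^*-\epsilon. \tag{9}$$

**Lemma 4.4** *If $W(1)<\infty$ and $t=q(u)$, then $\sup_{F\in\mathcal F_s}V^*/V\ge1/(20\,W(4u)^2)$.*

**Proof.** Take $F^1$ from lemma 4.2. Let $a=(a_1,M)$ and $b=(M,b_2)$, where $0<a_1<t_1$, $0<b_2<t_2$, and $M>\max_it_i$ is not a coordinate of an atom of $F^1$. For $0<p<1$,
$$F^0=\tfrac12(1-p)(\delta_a+\delta_b)+pF^1$$
is a skeleton with $S^0(t)=p$. It has $m\le Q_{F^0}(0)=pR(F^1)$, and $m^*\ge1/\Gamma(F^0)$ by the Cauchy–Schwarz inequality. Letting $\epsilon\to0$ in (9) gives
$$\sup_{\mathcal F_s}\frac{V^*}{V}\ge\frac{1/\Gamma(F^0)-p^2}{pR(F^1)}.$$
As $p\to0$, dominated convergence gives $p\Gamma(F^0)\to\int_EdG/S^1$, where $E=\{c:c\not<a,\ c\not<b\}$. As $a_1\uparrow t_1$, $b_2\uparrow t_2$ and $M\uparrow\infty$, the set $E$ decreases to $\{c\ge t\}$. Lemma 4.2 completes the proof. $\square$

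Lemma 4.4 produces a gap when $t$ is far out. The next two lemmas produce one at every $t\ne0$.

**Lemma 4.5** *If $W(1)<\infty$ and $G$ has full support, there is a skeleton with $m<m^*$.*

**Proof.** See section 6.2.

**Lemma 4.6** *If $W(1)<\infty$ and $G$ has full support, the exceptional distributions are dense in $\mathcal F_s$.*

**Proof.** Apply lemma 4.3 to the skeleton of lemma 4.5, with $m+\epsilon<m^*-\epsilon$. Call the resulting objects $F'$, $\psi$ and $v$.

The $F''\in\mathcal F_s$ with $F''v<\infty$ are dense. Indeed, $v$ is locally bounded, so we may cut off a given density smoothly outside a large square, add a small multiple of the density of $F'$, and normalize.

Fix such an $F''$ and put $F_\lambda=(1-\lambda)F''+\lambda F'$ for $0<\lambda<1$. Each $F_\lambda$ lies in $\mathcal F_s$ and has $\Gamma(F_\lambda)<\infty$. The norms of the spaces $L^2(P_{F_\lambda})$ are equivalent, so $\mathcal Z$ and $\mathcal U(F_\lambda)=\psi+\mathcal Z$ do not depend on $\lambda$. Give $\mathcal Z$ the inner product belonging to $\lambda=1/2$. Then
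$$P_{F_\lambda}(\psi+z)^2=P_{F_\lambda}\psi^2+2\langle y_\lambda,z\rangle+\langle M_\lambda z,z\rangle ,$$
where the vector $y_\lambda$ and the bounded operator $M_\lambda\ge2\min(\lambda,1-\lambda)$ are affine in $\lambda$. The minimizer is $\psi^\lambda=\psi-M_\lambda^{-1}y_\lambda$. Therefore $\beta(F_\lambda)=P_\infty\psi^\lambda-1$ is real analytic on $(0,1)$.

If $\beta(F_\lambda)=0$, then lemma 4.3(iii) applies to $\psi^\lambda\in\mathcal U(F')$ and gives
$$\lambda(m^*-\epsilon)\le P_{F_\lambda}(\psi^\lambda)^2\le P_{F_\lambda}\psi^2\le\lambda(m+\epsilon)+(1-\lambda)F''v .$$
This is false for $\lambda$ near 1. So the zeros of $\lambda\mapsto\beta(F_\lambda)$ are isolated in $(0,1)$, and there are exceptional $F_\lambda$ arbitrarily close to $F''$. $\square$

### 4.3 Bias at an exceptional distribution.

**Lemma 4.7** *Suppose that $\sqrt n(\theta_n-S(t))=O_{P_F}(1)$ for each $F\in\mathcal F_s$. Then there is a dense open set $\mathcal O\subset\mathcal F_s$ such that $\theta_n$ is not efficient at any exceptional $F\in\mathcal O$.*

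**Proof.** In the Fréchet space $C^\infty([0,\infty)^2)$, each of the conditions $f>0$, $\int|f|\le1$ and $\int|f|\ge1$ defines a $G_\delta$ set. So $\mathcal F_s$ is completely metrizable. Convergence in $\mathcal F_s$ implies convergence in total variation, by Scheffé's lemma. Hence the sets
$$\mathcal E_M=\big\{F\in\mathcal F_s: P_F^n\big(\sqrt n|\theta_n-S(t)|>M\big)\le\tfrac12\text{ for all }n\big\},\qquad M=1,2,\dots,$$
are closed. They cover $\mathcal F_s$. By Baire's theorem the union $\mathcal O$ of their interiors is dense.

Let $F$ be an exceptional interior point of $\mathcal E_M$. There are $\epsilon_0>0$ and $r_0>\max_it_i$ such that $(1-\epsilon)F+\epsilon\nu\in\mathcal E_M$ whenever $0<\epsilon<\epsilon_0$ and $\nu$ has a smooth density supported in $(r_0,\infty)^2$. At this mixture the parameter equals $\theta+\epsilon(1-\theta)$.

For fixed $n$ and $\epsilon$, translate $\nu$ to infinity along the diagonal. Then $P_\nu\to P_\infty$ in total variation. Consequently, for any $b>0$ and all large $n$,
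$$\Pr\big(|\sqrt n(\theta_n-\theta)-b(1-\theta)|>M\big)\le\tfrac12 \tag{10}$$
when the sample is drawn from $(1-b/\sqrt n)P+(b/\sqrt n)P_\infty$.

This law has density $1+bs/\sqrt n$ with respect to $P$, and $s\in L_0^2(P)$. So the log likelihood ratio of the sample is $b\sqrt nP_ns-b^2\|s\|^2/2+o_P(1)$. Suppose that $\theta_n$ is efficient at $F$. Since $\langle\tilde I,s\rangle=P_\infty\tilde I$, Le Cam's third lemma gives, under these alternatives,
$$\sqrt n(\theta_n-\theta)-b(1-\theta)\xrightarrow{D}N(b\beta,V).$$
As $\beta\neq0$, this contradicts (10) for large $b$. $\square$

### 4.4 Attainment of $V^*$.

**Lemma 4.8** *There is an estimator $\hat\theta_n$, a function of $Y_1,\dots,Y_n$ and $t$ only, such that $\hat\theta_n-\theta=P_n\tilde I^*+o_P(n^{-1/2})$ for all $F,G\in\mathcal F$.*

**Proof.** See section 6.3.

Since $E(\tilde I^*\mid T)=\kappa-\theta$ and $E(\tilde I^*\mid C)=0$, the function $\tilde I^*$ is a gradient of $\theta$. So $\hat\theta_n$ is regular, by Le Cam's third lemma. The variance $V^*$ is also a lower bound for the risk over any fixed total variation neighbourhood.

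**Lemma 4.9** *For every estimator $\theta_n$, every $F\in\mathcal F$ and every total variation neighbourhood $\mathcal N$ of $F$ in $\mathcal F$,*
$$\liminf_{n\to\infty}\ \sup_{F'\in\mathcal N}\ nE_{F'}(\theta_n-S'(t))^2\ge V^*(F). \tag{11}$$

**Proof.** Let $E_1,E_2$ be standard exponential variables, independent of each other and of $T$. Put $T_i'=T_i$ if $T_i<\tau_i$, and $T_i'=\tau_i+E_i$ otherwise. For large $\tau$ the law $F'$ of $T'$ is interior to $\mathcal N$. Since $T'\wedge\tau=T\wedge\tau$, we have $V_\tau(F')=V_\tau(F)$.

In the supremum defining $V_\tau(F')$ we may replace $g$ by $\Pi_\tau g$, and so take $g$ to be a function of $T\wedge\tau$. The vector $T'\wedge c$ determines $T\wedge\tau\wedge c$, and is determined by it together with $(E_1,E_2)$. Hence $\Pi_cg=\Pi_{c\wedge\tau}g$ under $F'$. By (2) and (3), $V(F')\ge V_\tau(F')\ge V^*(F)$.

The local asymptotic minimax theorem at $F'$ (van der Vaart, 1998, theorem 25.21) says that the left side of (11) is at least $V(F')$. $\square$

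## 5 Results.

Recall that $V$ is the information bound for $S(t)$ based on the full data, $V_\tau$ the bound based on data truncated to $[0,\tau]$, and $V^*=\lim V_\tau$. The function $W$ is defined in (1).

**Theorem 5.1** *Let $G\in\mathcal F$ and $t\ne0$.*

**The limit bound.** *There is an estimator $\hat\theta_n$ of $S(t)$, not depending on $G$, which is regular and asymptotically linear with variance $V^*$ at every $F\in\mathcal F$. Every estimator obeys the lower bound (11).*

**Divergent integral.** *If $W(1)=\infty$, then $V\le V_\tau\le(1+o(1))V$ as $\tau\to(\infty,\infty)$, uniformly in $F\in\mathcal F$. The estimator $\hat\theta_n$ is efficient at every $F\in\mathcal F$.*

**Convergent integral.** *If $W(1)<\infty$ and $G$ has full support, then $V<V^*$ on a dense subset of $\mathcal F_s$. Any estimator that is $\sqrt n$-consistent at each $F\in\mathcal F_s$ is inefficient on a dense subset of $\mathcal F_s$, even if it uses $G$.*

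**Size of the loss.** *If $W(1)<\infty$ and $t=q(u)$ with $0<u\le1/4$, then*
$$\frac1{20\,W(4u)^2}\ \le\ \sup_{F\in\mathcal F_s}\frac{V^*}{V}\ \le\ \Big(1+\frac{10}{W(u)}\Big)^2 .$$

*In particular, for $G$ with full support, an estimator of $S(t)$ that is efficient at every $F\in\mathcal F_s$ exists if and only if*
$$\int_0^1\frac{\sqrt{\chi(u)}}{u}\,du=\infty .$$

**Proof.** The first part is lemmas 4.8 and 4.9. Lemma 4.1 and (6) give the second part and, since $4\sqrt6<10$, the upper bound in the fourth. The lower bound is lemma 4.4. The third part follows from lemmas 4.6 and 4.7. The last statement follows because an efficient estimator is $\sqrt n$-consistent. $\square$

The lower bound in the fourth part tends to infinity as $u\to0$. So, without assuming full support, $V^*=V$ for all $F$ and $t$ if and only if $W(1)=\infty$.

For independent $C_1$ and $C_2$ we have $W(u)=2\sqrt u$, and the worst ratio $V^*/V$ at $t=q(u)$ has exact order $1/u=H(t)^{-1/2}$. If $\chi(u)$ has order $(\log 1/u)^{-\alpha}$, the integral diverges exactly when $\alpha\le2$. Thus a positive tail dependence coefficient is sufficient for divergence, but not necessary.

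The gap is not confined to the irregular densities used in the proof.

**Example 5.1** *Let $C_1,C_2$ be independent standard exponential variables. Let $X,E_1,E_2$ be independent exponential variables with rates $7/4$, $7$, $7$. Let $T$ be the pair $(X+E_1,\,4X+E_2)$ in random order. Then $V<V^*$ for all $t$ in a nonempty open set.*

**Proof.** See section 6.4.

Theorem 5.1 leaves efficiency for a fixed rectangle untouched. It concerns one point $t$ at a time, and it does not cover lifetimes with mass beyond the range of the censoring times. The estimator $\hat\theta_n$ is constructed to prove attainability and is not proposed for practical use.

## 6 Technical lemmas.

### 6.1 Proof of lemma 4.3.

**The function $\psi$.** Let $w$ minimize $Q_{F^0}$, and put $\gamma_k=(\kappa-J_w)(x^k)/\pi(x^k)$. For $i=1,2$ choose pairwise disjoint open intervals $B_{ki}\ni x_i^k$ in $(0,\infty)$, of length at most one and not containing $t_i$. Put $B_k=B_{k1}\times B_{k2}$.

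Define $\phi(Y)=w(\tilde T)$ if $D=(0,0)$. Otherwise let $i$ be the first uncensored component. Put $\phi(Y)=\gamma_k$ if $\tilde T_i\in B_{ki}$, and $\phi(Y)=0$ if there is no such $k$.

Let $a(x)=E(\phi\mid T=x)$ and $v_0(x)=E(\phi^2\mid T=x)$. On a bounded set $S^0$ is bounded away from zero and only finitely many intervals are involved. So $v_0$ and $a$ are locally bounded. On $B_k$,
$$a=J_w+\gamma_k\pi,\qquad v_0=J_{w^2}+\gamma_k^2\pi .$$
These functions are continuous on $B_k$, because $G$ has continuous marginals. Moreover $a(x^k)=\kappa(x^k)$, and Fubini's theorem gives $F^0v_0=Q_{F^0}(w)=m$.

Now put
$$\psi=\phi+D_1D_2\,\frac{(\kappa-a)(\tilde T)}{H(\tilde T)} .$$
Then $E(\psi\mid T=x)=\kappa(x)$ for every $x$, and $|\sqrt v-\sqrt{v_0}|\le|\kappa-a|/\sqrt H$. Hence $v$ is locally bounded and continuous at each $x^k$, and $F^0v=m$.

**The distribution $F$.** Fix $\nu_0\in\mathcal F_s$ with $\nu_0v<\infty$, and let $\eta>0$ be small. Choose distributions $\nu_k$ with smooth densities compactly supported in $B_k\cap\{x>x^k\}$. Take the support so close to $x^k$ that on it
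$$v(x)\le v(x^k)+\eta,\qquad \int_{\{c<x\}\setminus\{c<x^k\}}\frac{dG}{S^0}\le\eta^2. \tag{12}$$
Put $F=(1-\eta)\sum_kp_k\nu_k+\eta\nu_0$. The sum is locally finite, so $F\in\mathcal F_s$. We have
$$S\ge(1-\eta)S^0,\qquad |S(t)-S^0(t)|\le\eta,\qquad Fv\le m+\eta+\eta\,\nu_0v.$$
This proves (i) and (ii) for small $\eta$.

**The lower bound.** Let $\psi'$ be as in (iii) and put $w'(c)=\psi'(c,(0,0))$. Then $w'\in\mathcal W$ and $Gw'=1$. For $x$ in the support of $\nu_k$ we have $\kappa(x)=\kappa(x^k)$ and $\pi(x)\le\pi(x^k)$. By (12) we also have $|J_{w'}(x)-J_{w'}(x^k)|\le\eta\|w'\|_{\mathcal W}$. From (8),
$$\frac{P_F\psi'^2}{1-\eta}\ge\|w'\|_{\mathcal W}^2+\sum_k\frac{p_k}{\pi(x^k)}\int\big(\kappa(x^k)-J_{w'}\big)^2d\nu_k .$$
By the triangle inequality, the square root of the right side is at least
$$Q_{F^0}(w')^{1/2}-\eta R(F^0)^{1/2}\|w'\|_{\mathcal W}\ \ge\ \big(1-\eta R(F^0)^{1/2}\big)\sqrt{m^*}.$$
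This proves (iii) for small $\eta$. $\square$

### 6.2 Proof of lemma 4.5.

By symmetry assume $t_1>0$. Take $F^1$ from lemma 4.2, so that $\kappa=1$ at all its atoms. Give $\mathcal W=L^2(S^1dG)$ the equivalent inner product
$$[z,z']=\int zz'S^1\,dG+\int\frac{J_zJ_{z'}}{\pi}\,dF^1 .$$
The identities $J_{1-z}=1-\pi-J_z$, $F^1J_z=G(zS^1)$ and $GS^1+F^1\pi=1$ give
$$Q_{F^1}(1-z)=1+[z,z]. \tag{13}$$

Let $z_0$ represent the functional $z\mapsto Gz$. By Fubini's theorem,
$$z_0(c)S^1(c)+\int_{x>c}\frac{J_{z_0}(x)}{\pi(x)}\,dF^1(x)=1\qquad\text{for }G\text{-almost every }c.$$
The function $J_{z_0}$ is bounded and $R(F^1)<\infty$. So the integral tends to zero as $c_2\to\infty$, uniformly in $c_1$. Hence $z_0>0$ almost everywhere on $\{c_2>M\}$ for large $M$.

By full support, $z_0\,dG$ is a nonzero signed measure on $\{c_1<t_1\}$. Its distribution function $J_{z_0}$ is continuous, so it is nonzero on a nonempty open set of points $a>0$ with $a_1<t_1$. Choose such an $a$ that shares no coordinate with $t$ or with an atom of $F^1$.

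For $\lambda>0$, the distribution $F^0=(F^1+\lambda\delta_a)/(1+\lambda)$ is a skeleton with the same space $\mathcal W$. Since $\kappa(a)=0$, (13) gives
$$\begin{aligned}(1+\lambda)Q_{F^0}(1-z)&=1+[z,z]+\lambda\Big\{\int_{c<a}(1-z)^2dG+\frac{(1-\pi(a)-J_z(a))^2}{\pi(a)}\Big\}\\&=\text{const}+[z,z]+\lambda[Bz,z]-2\lambda[\ell,z].\end{aligned}$$
Here $B$ is a bounded nonnegative operator and $[\ell,z]=J_z(a)/\pi(a)$. The minimizer is $z_\lambda=\lambda(1+\lambda B)^{-1}\ell$, and
$$Gz_\lambda=[z_\lambda,z_0]=\lambda\,\frac{J_{z_0}(a)}{\pi(a)}+O(\lambda^2).$$
This is nonzero for small $\lambda$. The unique minimizer $w=1-z_\lambda$ of $Q_{F^0}$ then has $Gw\ne1$, so $m<m^*$. $\square$

### 6.3 Proof of lemma 4.8.

Write $F^\tau$ and $G^\tau$ for the laws of $T\wedge\tau$ and $C\wedge\tau$. Let $X=\tilde T\wedge\tau$, and let $\Delta$ indicate that both components of $Y^\tau$ are uncensored. Then $E(\Delta\mid T)=H(T\wedge\tau)$. The letter $K$ denotes numerical constants.

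**Lemma 6.1** *Given $\tau$ and $\delta>0$, one can compute finite measures $\hat F,\hat G$ on $[0,\tau]$ from $N\ge2$ observations with the following property. If $\delta\le S(\tau)H(\tau)$, then for all bounded $\phi$,*
$$E\big((\hat F-F^\tau)\phi\big)^2\le\epsilon\,F^\tau\phi^2,\qquad E\big((\hat G-G^\tau)\phi\big)^2\le\epsilon\,G^\tau\phi^2,\qquad \epsilon=\frac K{N\delta^6}.$$
*If $\hat\mu_1,\dots,\hat\mu_r$ are such estimators of $\mu_1,\dots,\mu_r\in\{F^\tau,G^\tau\}$, computed from disjoint samples, then*
$$E\Big(\int\phi\ d\prod_i(\hat\mu_i-\mu_i)\Big)^2\le\epsilon^r\int\phi^2\,d\prod_i\mu_i .$$

**Proof.** Let $\hat S_1$ be the Kaplan–Meier estimator of a univariate survival function $S_1$, based on $N$ observations with censoring survival function $S_2$. Bitouzé, Laurent and Massart (1999) proved that
$$\Pr\big(\sqrt N\|S_2(\hat S_1-S_1)\|_\infty>\lambda\big)\le2.5\exp(-2\lambda^2+K\lambda)\qquad(\lambda>0).$$
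So the mean squared error at $y$ is at most $K/(NS_2(y)^2)$.

For $x\le\tau$ write $H(x)=\Pr(C_1>x_1)\Pr(C_2>x_2\mid\tilde T_1>x_1)$. Using half the sample, estimate each factor by Kaplan–Meier, with $T$ in the role of censoring variable. For the second factor use the $N'$ observations with $\tilde T_1>x_1$.

Given $\tilde T_1>x_1$, the vectors $T$ and $C$ are still independent, and $T_2>x_2$ has probability at least $\delta$. Also $E(N'+1)^{-1}\le K/(N\delta)$. So the product $\hat H(x)$ has mean squared error at most $K/(N\delta^3)$. Replacing $\hat H$ by $\hat H\vee\delta$ does not increase the error.

Let $\hat F\phi$ be the average of $\Delta\phi(X)/\hat H(X)$ over the other half of the sample. Given $\hat H$, its variance is at most $KF^\tau\phi^2/(N\delta^2)$. Its squared bias is at most $\delta^{-2}F^\tau\phi^2\cdot F^\tau(\hat H-H)^2$. This proves the first inequality.

Ties have probability zero, so $Y$ determines $\Phi(C,T)$. We obtain $\hat G$ by interchanging $T$ and $C$. The product inequality follows by applying the first two inequalities to one factor at a time, conditionally on the other factors. $\square$

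**A list of candidates.** Enumerate as $j=1,2,\dots$ the triples $(\tau,\delta,\varphi)$ such that

- $\tau=(l,l)>t$, where $l$ and $1/\delta$ are positive integers;
- $\varphi$ belongs to a fixed countable uniformly dense set of continuous functions on $[0,\tau]\times\{0,1\}^2$.

Call $j$ *admissible* if $\delta\le S(\tau)H(\tau)=\Pr(\tilde T>\tau)$. We regard $\varphi$ as a function of $Y^\tau$, and write $\varphi(x,c)$ for $\varphi(\Phi(x,c))$. Put
$$a(x)=\int\varphi(x,c)\,dG^\tau(c),\qquad b(c)=\int\varphi(x,c)\,dF^\tau(x),$$
$$e=\|\kappa-\theta-a\|_{F^\tau}+\|b\|_{G^\tau},\qquad L(j)=\|\varphi\|_P+2\delta^{-3}e .$$

The function $\psi^j=\theta+\varphi+\Delta(\kappa-\theta-a)(X)/H(X)$ belongs to $\mathcal U_\tau$. For admissible $j$ we have $\|\psi^j-\theta-\varphi\|\le\delta^{-1/2}e$, and so
$$L(j)\ge\|\psi^j-\theta\|+\delta^{-3}e\ge\sqrt{V^*}+\delta^{-3}e. \tag{14}$$
On the other hand $e\le2\|\varphi-\tilde I_\tau\|$, since $E(\tilde I_\tau\mid T)=\kappa-\theta$ and $E(\tilde I_\tau\mid C)=0$. Approximate $\tilde I_\tau$ with $\tau$ and $\delta$ fixed, and then increase $\tau$. This gives
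$$\inf\{L(j):3\delta\le\Pr(\tilde T>\tau)\}=\sqrt{V^*}. \tag{15}$$

**Selection.** Set aside the first $n_0=\lceil\sqrt n\rceil$ observations. Consider the $j$ for which $j$, $1/\delta$ and $\|\varphi\|_\infty$ are all at most $\log n$. Let $\mathcal J_n$ consist of those for which the relative frequency of $\{\tilde T>\tau\}$ among the $n_0$ observations is at least $2\delta$. By Chebyshev's inequality, with probability tending to one $\mathcal J_n$ contains only admissible indices and contains any given index occurring in (15).

Each of the three squared norms in $L(j)$ is the integral of a known function against at most three copies of $F^\tau$ and two of $G^\tau$. These functions are
$$\varphi(x,c)^2,\qquad \varphi(x,c)\varphi(x',c),\qquad \big(\kappa(x)-\kappa(x')-\varphi(x,c)\big)\big(\kappa(x)-\kappa(x'')-\varphi(x,c')\big),$$
and they are bounded by $(1+\log n)^2$.

Replace the copies by estimators from lemma 6.1, computed on five disjoint blocks of $\lfloor n_0/5\rfloor$ of the observations set aside. Expand the products and apply the lemma. For admissible $j$ and large $n$, each estimated integral has mean squared error at most $K(\log n)^{10}/n_0$. Taking positive parts and square roots gives an estimate $\hat L(j)$, and a union bound gives
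$$\max_{j\in\mathcal J_n}|\hat L(j)-L(j)|=o_P(1).$$

Let $\hat\jmath$ minimize $\hat L$ over $\mathcal J_n$. By (14) and (15), $L(\hat\jmath)\to\sqrt{V^*}$ in probability. By (14) and (4), the selected triple therefore satisfies
$$\delta^{-3}e=o_P(1),\qquad \|\varphi-\tilde I^*\|=o_P(1). \tag{16}$$

**The estimator.** Let $\bar P$ be the empirical distribution of the remaining $n-n_0$ observations. Compute $\hat F$ and $\hat G$ for the selected triple from two disjoint halves of them, and put
$$\hat\theta_n=\frac{\hat F\kappa+\bar P\varphi-(\hat F\times\hat G)\varphi}{\hat F1}.$$
Set $\hat\theta_n=0$ if the construction is undefined. Expanding the product measure gives the identity
$$\begin{aligned}(\hat F1)(\hat\theta_n-\theta)={}&(\bar P-P)\varphi+(\hat F-F^\tau)(\kappa-\theta-a)-(\hat G-G^\tau)b\\&-\big((\hat F-F^\tau)\times(\hat G-G^\tau)\big)\varphi .\end{aligned}$$

Condition on the first $n_0$ observations, and suppose that $\hat\jmath$ is admissible. By lemma 6.1 the second and third terms have root mean square at most $K\delta^{-3}e/\sqrt n$, and the fourth at most $K(\log n)^7/n$. The same lemma gives $\hat F1=1+o_P(1)$. By (16) and $n_0=o(n)$, the right side is $P_n\tilde I^*+o_P(n^{-1/2})$. $\square$

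### 6.4 Proof of example 5.1.

For $c_1\le c_2$,
$$S(c)\ge\tfrac12\Pr\big(X>\max(c_1,c_2/4)\big)\ge\tfrac12e^{-7(c_1+c_2)/8}.$$
By symmetry the last bound holds for all $c$, so $\Gamma(F)<\infty$.

Let $\Lambda=\{x:x_1/2<x_2<2x_1\}$, and put
$$\xi_1=D_1I(\tilde T_2>\tilde T_1/2)e^{3\tilde T_1/2},\qquad \xi_2=D_2I(\tilde T_1>\tilde T_2/2)e^{3\tilde T_2/2},\qquad \xi_3=D_1D_2I(\tilde T\in\Lambda)e^{\tilde T_1+\tilde T_2}.$$
Given $T$, their means are $I(T_2>T_1/2)$, $I(T_1>T_2/2)$ and $I(T\in\Lambda)$. Each has second moment at most
$$Ee^{3\min(T_1,T_2)/2}+E\,I(T\in\Lambda)e^{T_1+T_2}.$$
The first term is finite because $\min(T_1,T_2)\le X+E_1$. On $\{T\in\Lambda\}$ we have $X<E_1$, and hence $T_1+T_2<3(X+E_1)<6E_1$. So the second term is finite too.

It follows that $\zeta=1-\xi_1-\xi_2+\xi_3$ belongs to $\mathcal Z$, and $\langle\zeta,s\rangle=P_\infty\zeta=1$. The projection $z$ of $s$ on $\mathcal Z$ is therefore nonzero.

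Now let $t$ vary. The function $\theta+\tilde I$ is $\psi_t$ minus its projection on $\mathcal Z$, and $P_\infty\psi_t=1$. So $\beta(t)=-\langle\psi_t,z\rangle$, which is continuous in $t$.

The identity $\langle\psi_c,\phi\rangle=S(c)\phi(c,(0,0))$ holds for $\phi=s$ and for every $\phi=Ag$. Since $s-z$ is in the closure of the range of $A$, it holds for $\phi=z$ at $G$-almost every $c$. Hence
$$\int\frac{\beta(c)}{S(c)}\,dG(c)=-P_\infty z=-\|z\|^2\ne0 .$$
So $\beta(t)\ne0$ on a nonempty open set, and there $V<V^*$ by section 2.1. $\square$

## 7 Bibliographic remarks.

The closest earlier work is van der Laan (1996), from which we take the truncation, the score operators and the proposal to approach the full data through reductions. The explicit estimators of Dabrowska (1988) and Prentice and Cai (1992) were analyzed on a fixed rectangle by Gill, van der Laan and Wellner (1995), who proved their efficiency when all four times are independent. Quale, van der Laan and Robins (2006) obtain local efficiency at a working model. Ertefaie, Li and van der Laan (2026) combine self-consistency with targeted estimation of the distributions on half-lines. They too work on a fixed rectangle, and they note that their estimator need not be efficient. We know of no earlier study of the limit of the truncated bounds.

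Ritov and Bickel (1990) showed that a finite information bound need not be attainable. Their examples are the integral of a squared density and a partially linear model, and there the rate $\sqrt n$ itself fails. Robins and Ritov (1997) showed that uniformly good estimation can be impossible in missing data models with unrestricted nuisance functions. In theorem 5.1 the parameter is a bounded linear functional on a convex model, the censoring law may be known, and a regular estimator exists at every distribution. What fails is pointwise attainment of the variance bound, and the integral test identifies the censoring laws of full support for which it fails.

Several tools are borrowed. The function $\chi$ is a standard measure of tail dependence; see Coles, Heffernan and Tawn (1999). The difference between $V^*$ and $V$ is analogous to the difference between free and wired effective resistance in an infinite network, and the averaging in lemma 4.1 follows the idea of the Nash-Williams criterion (Lyons and Peres, 2016). It is also analogous to the Lavrentiev gap for weighted Sobolev spaces (Zhikov, 1998). Baire-type conditions for the existence of estimators go back to Le Cam and Schwartz (1960).

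The estimator of section 6.3 uses augmented inverse probability weighting (Robins and Rotnitzky, 1992) and sample splitting as in Klaassen (1987). Its preliminary estimators are versions of those of Campbell and Földes (1982) and Burke (1988).
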